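# Benders' Decomposition for Facility Location Needs 2^{n−o(n)} Certifiable Linear Cuts in the Worst Case, Unless NP = coNP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Much work on Benders' decomposition is devoted to finding stronger cuts. This paper determines how much such work can achieve in the worst case for facility location with $n$ potential sites and the usual master problem with one continuous variable. Consider any family of linear cuts whose validity has polynomial certificates. Unless NP = coNP, there are, for every $\delta>0$, metric instances of polynomial size on which a proof of optimality needs more than $2^{n-n^\delta}$ cuts of the family, even if the cuts are chosen optimally and the master problem is solved exactly. If NP = coNP, one certifiable cut always suffices. Unless the polynomial hierarchy collapses, the same bound holds for certifiable nonlinear cuts and strict dominance rules whose description length is a fixed polynomial in $n$. Finally, unless NP = coNP, more than $2^{(1-\varepsilon)n}$ certifiable linear cuts can be needed with $O(n)$ customers and a positive relative tolerance depending only on $\varepsilon$.

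**Key Words:** Facility location, Benders' decomposition, Cut selection, Branch and bound, Computational complexity.

## 1 Introduction

The capacitated facility location problem is a standard test case for decomposition methods. Given $m$ customers with demands $d_i$, and $n$ sites with capacities $s_j$, fixed costs $f_j$ and unit transportation costs $c_{ij}$, it reads

$$
(CFLP)\quad\begin{cases}
\min \sum_j f_jy_j+\sum_i\sum_j c_{ij}x_{ij},\\
\sum_j x_{ij}=d_i\quad\forall i,\qquad \sum_i x_{ij}\le s_jy_j\quad\forall j,\\
0\le x_{ij}\le d_iy_j,\quad y_j\in\{0,1\}\quad\forall i,j .
\end{cases}
$$

The method of [Benders 1962] replaces the transportation problem by cuts in a master problem over $y$. Each location vector yields a cut that is tight there, so $2^n$ cuts always suffice.

In practice the choice of cuts matters greatly. [Magnanti and Wong 1981] proposed pareto-optimal cuts and tighter formulations, and [Van Roy 1986] improved the coefficients of the closed facilities. [Wentges 1996] also modified those of the open facilities. With his best cuts each of 37 test problems took at most 30 iterations, whereas with Van Roy's cuts 17 of them were unsolved after 70. Later proposals include facet-defining and deepest cuts ([Brandenberg and Stursberg 2019], [Hosseini and Turner 2021]). Others go beyond LP duality: logic-based cuts [Hooker and Ottosson 2003], cuts from subproblems tightened by split cuts [Bodur et al. 2017], and cuts valid only at integer points [Fang et al. 2026]. This raises the question whether *any* efficient way of producing cuts can guarantee substantially fewer than $2^n$ of them.

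NP-hardness does not answer the question, because the master problem is itself an integer program. Indeed, with one continuous master variable per customer, $mn$ cuts solve the uncapacitated problem. The known lower bounds do not answer it either:

- [Karp and Papadimitriou 1982], the closest result in spirit, show that an NP-hard problem has no complete linear description in NP unless NP = coNP. [Kolliopoulos and Moysoglou 2013] bound the size of LP-relaxations of $(CFLP)$. An integer master problem, however, needs no description of the convex hull.
- [Jeroslow 1975] and [Kaibel and Weltge 2015] bound the number of arbitrary inequalities needed to describe certain sets of integer points. No bound of this kind is possible here, since one valid cut, which states the optimal value, is enough.
- The bounds for branching proofs in [Dadush and Tiwari 2020], [Dey et al. 2021], [Basu et al. 2021] and [Gläser and Pfetsch 2023] are unconditional, but they fix the relaxation and the rules of inference.

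In this paper the question is answered negatively, under standard complexity assumptions, for all cuts with short certificates. Section 2 defines the model, and section 3 provides the instances. In section 4 it is shown that the bound $2^{n-n^\delta}$ for all certifiable families of linear cuts is equivalent to NP ≠ coNP. This bound also applies to branch and bound on the location variables with any polynomial bounding procedure. Section 5 treats short nonlinear cuts and strict dominance rules, assuming that the polynomial hierarchy does not collapse. Section 6 treats linear cuts with a constant relative tolerance. No exponential time hypothesis is used.

The three proofs share one plan. A small NP-hard problem is spread over the location variables so that every cut which disposes of many location vectors refutes *all* candidate solutions of that problem. The certificate of this single cut is then a short proof of unsolvability. Earlier, [Paturi and Pudlák 2010] and [Drucker 2013] used hashing to bound the success probability of satisfiability algorithms. In particular, Drucker obtained nearly exponential bounds from an assumption on the polynomial hierarchy.

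The following notation is used. Instances $\mathcal I$ are feasible and have nonnegative integer data. Let $J=\{1,\dots,n\}$ and

$$P=\Big\{y\in\{0,1\}^n:\sum_j s_jy_j\ge\sum_i d_i\Big\},\qquad Y=\Big\{y\in\{0,1\}^n:\sum_j y_j=n/2\Big\}.$$

For $y\in P$, the integer $z(y)$ is the least total cost with location vector $y$, and $v(\mathcal I)=\min_{y\in P}z(y)$. The norm $\|\cdot\|$ is Euclidean, and logarithms are binary.

## 2 Benders' Decomposition with Certified Cuts

A *cut* is an inequality $\rho\ge\ell(y)$ with $\ell\le z$ on $P$. Given $K$ cuts, the master problem is

$$(MP)\qquad \min\{\rho:\ \rho\ge\ell_t(y)\ \ \forall t=1,\dots,K,\ \ y\in P\}.$$

It proves $v(\mathcal I)\ge\tau$ for an integer $\tau$ when its value exceeds $\tau-1$, that is, when the sets $\{y:\ell_t(y)>\tau-1\}$ cover $P$. Only these sets matter in what follows.

**Definition 2.1:** A *cut system* $\mathcal C$ has two parts. The first is an encoding of sets $S\subseteq\{0,1\}^n$ such that $y\in S$ can be decided in polynomial time from $y$ and the encoding. The second is a polynomial algorithm which accepts or rejects tuples $(\mathcal I,\tau,S,\pi)$. Here $\tau$ is an integer, and the lengths of $\tau$, $S$ and the string $\pi$ are bounded by a fixed polynomial in the size of $\mathcal I$. The set $S$ is *certified at level* $\tau$ if some $\pi$ is accepted. The system is

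a) *sound* if $z(y)\ge\tau$ on $S\cap P$ whenever $S$ is certified at level $\tau$;

b) *weakly sound* if no set certified at a level $\tau>v(\mathcal I)$ contains an optimal location vector;

c) *linear* if each set is encoded by one rational inequality $a\cdot y\ge a_0$;

d) *of order* $\omega$ if, for large $n$, at most $2^{n^\omega}$ different sets are certified over all levels and all instances with $n$ sites.

Let $K_{\mathcal C}(\mathcal I,\tau)$ be the least number of sets certified at level $\tau$ that cover $P$ ($\infty$ if there is no cover). Put $K_{\mathcal C}(\mathcal I)=K_{\mathcal C}(\mathcal I,v(\mathcal I))$.

A family of inequalities is called *certifiable* if its members have polynomial length and membership in the family, given $\mathcal I$, is in NP.

**Proposition 2.1:**

a) *For every certifiable family of linear cuts there is a sound linear system $\mathcal C$ such that a master problem of value greater than $\tau-1$, formed from the family, has at least $K_{\mathcal C}(\mathcal I,\tau)$ cuts.*

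b) *Consider branch and bound on the variables $y_j$, where nodes are fathomed by lower bounds or infeasibility proofs with polynomial certificates. Fixing a variable counts as fathoming a node. There is a sound linear system $\mathcal C$ such that each completed search has at least $K_{\mathcal C}(\mathcal I)$ leaves.*

*Proof:* a) Certify $\{y:\ell(y)>\tau-1\}$ by $\ell$ and its certificate. This is sound because $z$ is integral. After clearing denominators, the strict inequality can be written as a weak one.

b) The node with $y_j=1$ on $J_1$ and $y_j=0$ on $J_0$ is given by $\sum_{J_1}y_j-\sum_{J_0}y_j\ge|J_1|$. Certify it at level $\tau$ by an infeasibility proof or by a bound greater than $\tau-1$. The leaves cover $P$. □

For example, the ordinary Benders' cuts

$$\rho\ge\sum_i d_i\lambda_i+\sum_j\Big(f_j-\sum_i d_i\nu_{ij}-s_j\mu_j\Big)y_j$$

are certified by multipliers of polynomial length with $\lambda_i-\nu_{ij}-\mu_j\le c_{ij}$ and $\nu,\mu\ge0$. This includes all cuts of [Wentges 1996]. More generally, suppose a polynomial algorithm always returns a valid cut when given the instance and polynomially many further data, such as trial points, core points or random bits. Then its outputs form a certifiable family.

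Since $K_{\mathcal C}$ refers to the best selection of cuts, the choice of trial points and initial cuts is irrelevant. Inequalities deduced from the master problem alone do not change its value and need no certificates.

## 3 Constructing the Instances

An instance is called *elementary* if all $c_{ij}\in\{1,2\}$ and all capacities equal the total demand, which is positive. Its costs are metric, its capacities never bind, and $P=\{0,1\}^n\setminus\{0\}$. All lower bounds below therefore hold for simple plant location as well.

The first lemma builds on the pseudo-Boolean representation of [Hammer 1968].

**Lemma 3.1:** *Fix $h\ge2$. Let $J'\subseteq J$ have even cardinality $n'\ge 2$. Let $p$ be a multilinear polynomial in the $y_j$, $j\in J'$, with integer coefficients and degree at most $h$, which is nonnegative at binary points. One can construct in polynomial time an integer $\kappa$ and an elementary instance with at most $(n')^h$ customers such that*

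$$z(y)\ge\kappa+p(y)\quad\forall y\in P,\qquad\text{with equality if }\sum_{j\in J'}y_j=n'/2.\tag{1}$$

*Its total demand and total fixed cost are polynomially bounded in $n'$ and the largest absolute coefficient of $p$.*

*Proof:* Let $\bar y_U=\prod_{j\in U}(1-y_j)$ and write $p=\sum_Up_U\bar y_U$, where $U\subseteq J'$ and $|U|\le h$. Put

$$t=\sum_{j\in J'}(1-y_j),\qquad \alpha=1+\max_U|p_U|,\qquad \beta=\alpha\sum_{l=1}^h\binom{n'/2}{l},$$

$$F(y)=p(y)+\alpha\sum_{l=1}^h\binom tl+\beta\,(t-n'/2)^2 .$$

Then $F\ge p+\beta$, with equality if $t=n'/2$. Moreover,

$$\binom tl=\sum_{|U|=l}\bar y_U,\qquad (t-n'/2)^2=2\binom t2+(n'-1)\sum_{j\in J'}y_j+\text{const}.$$

Hence $F=\sum_{U\ne\emptyset}d_U\bar y_U+\sum_jf_jy_j+\text{const}$. Here $d_U=p_U+\alpha\ge1$, increased by $2\beta$ if $|U|=2$. Further, $f_j=\beta(n'-1)$ on $J'$ and $f_j=0$ elsewhere.

Use these fixed costs. For each nonempty $U$ introduce a customer with demand $d_U$, unit cost 1 at the sites in $U$, and unit cost 2 at all other sites. Serving this customer costs $d_U(1+\bar y_U)$. Thus $z-F$ is constant on $P$, which gives (1). □

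Sections 4 and 5 use the following NP-complete problem $(XC)$ (see [Garey and Johnson 1979, problem SP2]). Given are subsets $E_1,\dots,E_r$ of a set $\Omega$ with $|\Omega|\le3r$, each element lying in at most three of them. The question is whether some of the subsets form an exact cover of $\Omega$. For $\Lambda>0$ and $u\in\mathbb R^r_{\ge0}$ define

$$\Phi_\Lambda(u)=\sum_{e\in\Omega}\Big[\Big(\sum_{i:\,e\in E_i}u_i-\Lambda\Big)^2+\sum_{i<l:\ e\in E_i\cap E_l}u_iu_l\Big].$$

**Lemma 3.2:**

a) *If there is no exact cover, then $\Phi_\Lambda(u)\ge\Lambda^2/16$ for all $u\ge0$.*

b) *If $\chi\in\{0,1\}^r$ describes an exact cover, then $\Phi_\Lambda(\Lambda\chi)=0$. Moreover, $\Phi_\Lambda(u)<\Lambda^2/16$ whenever $u\ge0$ and $|u_i-\Lambda\chi_i|\le\Lambda/(700r)$ for all $i$.*

*Proof:* a) The sets with $u_i>\Lambda/4$ either miss some element or cover some element twice. In the first case the square belonging to that element is at least $\Lambda^2/16$. In the second case one of its products is.

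b) The first claim is immediate. With $\theta=1/(700r)$, each element contributes at most $(9\theta^2+2\theta(1+\theta)+\theta^2)\Lambda^2\le14\theta\Lambda^2$. The sum is at most $0.06\Lambda^2$. □

## 4 Linear Cuts

**Theorem 4.1:**

a) *Suppose NP ≠ coNP. Let $\mathcal C$ be a sound linear cut system and $\delta>0$. For infinitely many $n$ there is an elementary instance $\mathcal I$ with $n$ sites, at most $n^4$ customers and data at most $n^{14}$ such that*

$$K_{\mathcal C}(\mathcal I)>2^{\,n-n^\delta}.$$

b) *If NP = coNP, there is a certifiable family of linear cuts which solves every instance with one cut.*

Two lemmas prepare the proof. Assume $\delta\le1$, fix an integer $\sigma\ge9/\delta$, and set

$$n=2r^\sigma,\quad R=32\lceil\log n\rceil,\quad M=rR,\quad L=4200\,rM^2,\quad k=8r^2L^2 .$$

Since $k=O(r^8\log^4r)$ and $n^\delta\ge r^9$, all large $r$ satisfy

$$(k+M+1)\log(n+1)<n^\delta.\tag{2}$$

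Only such $r$ are considered.

Let $A\in\{-1,1\}^{M\times n}$ consist of blocks $A_1,\dots,A_r$ of $R$ rows each, and divide vectors $b\in\mathbb Z^M$ accordingly. For $W\subseteq J$, let $V_i(W)\subseteq\mathbb R^W$ be spanned by the all-ones vector and the restrictions to $W$ of the rows outside $A_i$. Call $W$ *rich* if, for every $i$, the restriction of some row of $A_i$ has distance at least $2rL$ from $V_i(W)$. Richness can be tested in polynomial time, and supersets of rich sets are rich.

**Lemma 4.1:** *There is a matrix $A$ for which every set of at least $k$ sites is rich.*

*Proof:* Choose $A$ uniformly at random. Fix $i$, a set $W$ with $|W|=k$, and the rows outside $A_i$. Let $\Pi$ be the orthogonal projection onto $V_i(W)$, whose rank is at most $M$. Let $\zeta$ be uniform in $\{-1,1\}^W$, and let $g$ be an independent standard Gaussian vector. From $\cosh x\le e^{x^2/2}$ one obtains

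$$\mathbb E\,e^{\|\Pi\zeta\|^2/4}=\mathbb E\,e^{\zeta\cdot\Pi g/\sqrt2}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{M/2}.$$

If $\zeta$ has distance less than $2rL=\sqrt{k/2}$ from $V_i(W)$, then $\|\Pi\zeta\|^2>k/2$. By Markov's inequality and $k\ge8M$, this has probability at most $2^{M/2}e^{-k/8}\le e^{-k/16}$. It happens for all $R$ rows of $A_i$ with probability at most $e^{-kR/16}\le n^{-2k}$. There are at most $rn^k<n^{2k}$ pairs $(i,W)$. □

The next lemma allows a midpoint argument of the kind used in [Jeroslow 1975] and [Kaibel and Weltge 2015]. Here a single midpoint serves all $2^r$ candidate solutions of $(XC)$.

**Lemma 4.2:** *Let $y^0,y^1\in Y$ satisfy $Ay^0=Ay^1=b$, and let $W=\{j:y^0_j\ne y^1_j\}$ be rich. For every $\chi\in\{0,1\}^r$ there are $u,u'\in Y$ with $u+u'=y^0+y^1$ such that both $y=u$ and $y=u'$ satisfy*

$$\big|\,\|A_iy-b_i\|^2-L^2\chi_i\,\big|\le L^2/(700r)\qquad\forall i.\tag{3}$$

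*Proof:* For each $i$ take the row of $A_i$ given by richness. Normalize its component orthogonal to $V_i(W)$ and extend it by zeros outside $W$. The image of this unit vector under $A_i$ has norm at least $2rL$. Scaling yields a vector $w^i$, supported on $W$, with

$$\|w^i\|\le\frac1{2r},\qquad\sum_jw^i_j=0,\qquad\|A_iw^i\|=L,\qquad A_lw^i=0\quad\forall l\ne i .$$

Hence $\xi=(y^0+y^1)/2+\sum_i\chi_iw^i$ lies in $[0,1]^n$, and $\|A_i\xi-b_i\|=L\chi_i$.

Choose a vertex of the nonempty polytope

$$\Big\{y\in[0,1]^n:\ y_j=y^0_j\ \ \forall j\notin W,\quad\sum_jy_j=n/2,\quad Ay=A\xi\Big\}.$$

It has at most $M+1$ fractional coordinates, and their sum is an integer. Round them, preserving this sum, to obtain $u\in Y$. Then

$$\|A_i(u-\xi)\|\le\sqrt R\,(M+1)\le2M^2\le L .$$

For $y=u$, the left side of (3) is therefore at most $2M^2\cdot3L=L^2/(700r)$. Finally, $u'=y^0+y^1-u$ lies in $Y$, and $Au'-b=-(Au-b)$. □

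*Proof of theorem 4.1:* a) Suppose that $K_{\mathcal C}(\mathcal I)\le2^{n-n^\delta}$ for all instances of the stated kind with large $n$. Steps (i)–(iv) show that unsolvability of $(XC)$ is in NP. Small values of $r$ are handled by enumeration.

(i) *The instance.* For a matrix $A$ as above and $b\in AY$, let

$$p(y)=\Phi_{L^2}\big(\|A_1y-b_1\|^2,\dots,\|A_ry-b_r\|^2\big),$$

made multilinear by $y_j^2=y_j$. Lemma 3.1 with $J'=J$ and $h=4$ gives an instance $\mathcal I$ and a number $\kappa$. Since $r,M,L\le n$, the absolute coefficients of $p$ sum to $O(n^7)$. In the proof of that lemma one thus has $\alpha=O(n^7)$ and $\beta=O(n^{11})$, and all data are $O(n^{13})$.

(ii) *The certificate.* It consists of $A,y^0,y^1,\tau,S$ and $\pi$. The verifier checks that $y^0,y^1\in S\cap Y$, that $Ay^0=Ay^1=:b$, and that the two vectors differ on a rich set. It constructs $\mathcal I$ and $\kappa$. It then checks that $\tau\ge\kappa+L^4/16$ and that $\pi$ certifies $S$ at level $\tau$. All this takes time polynomial in $r$.

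(iii) *If an exact cover $\chi$ exists, no certificate is accepted.* Otherwise take $u,u'$ from lemma 4.2. The vectors $y^0,y^1$ satisfy the linear inequality of $S$, and $u+u'=y^0+y^1$. So one of $u,u'$ lies in $S$. By (1), (3) and lemma 3.2 b), its cost is less than $\kappa+L^4/16\le\tau$. This contradicts soundness.

(iv) *If no exact cover exists, some certificate is accepted.* Take $A$ from lemma 4.1. Each row takes at most $n+1$ values on $Y$, and $|Y|\ge2^n/(n+1)$. Thus, for some $b$, the set $G=\{y\in Y:Ay=b\}$ has at least $2^n/(n+1)^{M+1}$ elements.

For the corresponding instance, (1) and lemma 3.2 a) give $\tau:=v(\mathcal I)\ge\kappa+L^4/16$. By assumption, at most $2^{n-n^\delta}$ sets certified at level $\tau$ cover $G$. By (2), one of them contains more than $(n+1)^k$ points of $G$. A Hamming ball of radius $k$ has at most $(n+1)^k$ points. So two of these points differ in more than $k$ coordinates, and hence on a rich set.

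b) The statement $v(\mathcal I)\ge\tau$ is in coNP. If NP = coNP, the valid cuts $\rho\ge\tau$ with integer $\tau\ge0$ form a certifiable family. □

Note that the verifier tests only one set for richness. No explicit construction of the matrix in lemma 4.1 is needed.

The theorem also restricts master problems with several continuous variables $w\in\mathbb R^q$, $q=q(n)\le n$, and objective $w_1$.

**Corollary 4.1:** *Suppose NP ≠ coNP, and let $\delta>0$. Consider a certifiable family of linear inequalities in $(y,w)$ such that, for each $y\in P$, some $w$ with $w_1=z(y)$ satisfies all of them. For infinitely many $n$ there is an instance as in theorem 4.1 on which every master problem of value greater than $v(\mathcal I)-1$ has more than $2^{(n-n^\delta)/(q+1)}-1$ inequalities.*

*Proof:* Define a linear system as follows. Take at most $q+1$ inequalities, each belonging to the family or equal to $w_1\le\tau-1$. Form a nonnegative combination that cancels $w$, and certify the set of $y$ violating it. This system is sound.

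Suppose $K$ inequalities give a master value greater than $\tau-1$. By Farkas' lemma, every $y\in P$ violates the combination given by some extreme ray of the cone of multipliers cancelling $w$. This cone does not depend on $y$. Its extreme rays have generators of polynomial length and are determined by their supports, which have size at most $q+1$. Hence $K_{\mathcal C}(\mathcal I,\tau)\le(K+1)^{q+1}$, and theorem 4.1 applies. □

## 5 Nonlinear Cuts and Dominance

Step (iii) above depends on linearity. Some restriction on the form of the cuts is unavoidable, since $\rho\ge z(y)$ is itself a valid nonlinear cut. It turns out that a restriction on their number suffices.

Systems of bounded order include those whose sets have encodings of length $n^{O(1)}$, independently of the number of customers. Examples are logical conditions, circuits, and cuts defined by small linear programs. They also include intersections of $n^{O(1)}$ polynomial inequalities of fixed degree, whatever the coefficients, because one such inequality can define only $2^{n^{O(1)}}$ different subsets of the cube. The leaves of polynomially deep trees that branch on arbitrary linear disjunctions in $y$ are of this kind.

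Weak soundness admits, in addition, strict dominance rules. These discard a vector because a better one exists, without bounding its cost.

**Theorem 5.1:** *For all $\omega,\delta>0$ there is a constant $C$ with the following property. Suppose the polynomial hierarchy does not collapse, and let $\mathcal C$ be a weakly sound cut system of order $\omega$. For infinitely many $n$ there is an elementary instance $\mathcal I$ with $n$ sites, at most $n^C$ customers and data at most $n^C$ such that $K_{\mathcal C}(\mathcal I)>2^{n-n^\delta}$.*

The matrix $A$ is now replaced by a random polynomial map. Random polynomials over $\mathbb F_2$ are known to behave well on all members of a small family of large sets (see [Alrabiah et al. 2024]). Lemma 3.1, however, requires polynomials over the integers, and a translation argument is used instead.

Assume that $\omega\ge1$ is an integer and that $\delta\le1$. Fix an integer $\sigma\ge2/\delta$ and set

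$$n=2r^\sigma,\qquad h=\sigma(\omega+1)+1,\qquad D=\binom rh .$$

Then $D\ge n^{\omega+1}$ for large $r$. Let $Q$ be the least power of two with $Q\ge4r$. For each $h$-subset $U$ of $J$, choose $g_U\in\{1,\dots,Q\}^r$ independently and uniformly. Define

$$X_g(y)=\sum_Ug_U\prod_{j\in U}y_j\ \in\ Z:=\{0,\dots,Qn^h\}^r .$$

Note that $\log|Z|=O(r\log r)$.

Let $S\subseteq\{0,1\}^n$, let $W\subseteq J$ have $r$ elements, and let $b\in Z$. The triple $(S,W,b)$ is *complete for* $g$ if, for every $h$-subset $U$ of $W$, there is a point $y^U\in S\cap Y$ with

$$X_g(y^U)=b,\qquad\{j\in W:y^U_j=1\}=U .$$

**Lemma 5.1:** *Fix $S,W,b$ and $\chi\in\{0,1\}^r$. Let $\mathcal E$ be the set of all $g$ for which $(S,W,b)$ is complete but no $y\in S\cap Y$ satisfies $X_g(y)\in\{b+\chi,b-\chi\}$. Then $\Pr(\mathcal E)\le2^{-D/2}$.*

*Proof:* For a family $\mathcal U$ of $h$-subsets of $W$, let $g+\mathcal U$ arise from $g$ by adding $\chi$ to each $g_U$ with $U\in\mathcal U$. The $2^D$ translates $\mathcal E+\mathcal U$ are pairwise disjoint.

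To see this, let $g+\mathcal U=g'+\mathcal U'$ with $g,g'\in\mathcal E$ and $\mathcal U\ne\mathcal U'$. Choose $U$ in exactly one of the two families, and take the point $y^U$ belonging to $g$. The arrays $g$ and $g'$ differ only at subsets of $W$. Among the monomials of these subsets, only that of $U$ is nonzero at $y^U$. Hence $X_{g'}(y^U)=b\pm\chi$, contradicting $g'\in\mathcal E$.

All translates lie in the box obtained from the sample space by allowing $rD$ of its coordinates to reach $Q+1$. Therefore

$$2^D\Pr(\mathcal E)\le(1+1/Q)^{rD}\le e^{D/4}\le2^{D/2}.\qquad\square$$

*Proof of theorem 5.1:* By [Boppana et al. 1987], the polynomial hierarchy collapses if coNP ⊆ AM. It therefore suffices to derive, from the failure of the lower bound, an Arthur–Merlin protocol for unsolvability of $(XC)$.

(i) *The protocol.* Arthur draws $g$. Merlin replies with $S,W,b,\tau,\pi$ and the $D$ points $y^U$. Arthur applies lemma 3.1, with $J'=J$ and degree $4h$, to

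$$p(y)=\Phi_1\big((X_g(y)_1-b_1)^2,\dots,(X_g(y)_r-b_r)^2\big)$$

and obtains $\mathcal I$ and $\kappa$. The number of customers and the data are at most $n^C$, where $C$ depends only on $h$. Arthur accepts if the points show that $(S,W,b)$ is complete, $\tau>\kappa$, and $\pi$ certifies $S$ at level $\tau$.

(ii) *If no exact cover exists, Merlin succeeds for every $g$.* Choose $b$ so that $G=\{y\in Y:X_g(y)=b\}$ has at least $2^n/((n+1)|Z|)$ elements. By (1) and lemma 3.2 a), $\tau:=v(\mathcal I)>\kappa$. By assumption, $K_{\mathcal C}(\mathcal I)\le2^{n-n^\delta}$ for large $r$. Since $n^\delta\ge r^2$, some set $S$ certified at level $\tau$ then satisfies

$$|S\cap G|\ge\frac{2^{n^\delta}}{(n+1)|Z|}>\sum_{l<r}\binom nl .$$

By the lemma of [Sauer 1972] and [Shelah 1972], a subset of $\{0,1\}^n$ of this size projects onto all of $\{0,1\}^W$ for some $W$ with $|W|=r$. Thus $(S,W,b)$ is complete.

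(iii) *If an exact cover $\chi$ exists, Merlin succeeds with probability $o(1)$.* At most $2^{n^\omega}n^r|Z|$ triples can occur in accepted replies. By lemma 5.1 and $D\ge n^{\omega+1}$, with probability $1-o(1)$ none of their events $\mathcal E$ occurs. In that case the set $S$ of an accepted reply would contain some $y\in Y$ with $X_g(y)=b\pm\chi$. Then $p(y)=\Phi_1(\chi)=0$, so (1) gives $z(y)=\kappa=v(\mathcal I)<\tau$. This contradicts weak soundness. □

The proofs of theorems 4.1 and 5.1 use only location vectors in $Y$. They therefore also apply to the median problem in which exactly $n/2$ sites must be opened.

## 6 Relative Tolerances

In practice the algorithm is stopped at a small relative gap. The next theorem shows that a bound close to $2^n$ persists, even with a linear number of customers.

**Theorem 6.1:** *For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $C$ with the following property. Suppose NP ≠ coNP, and let $\mathcal C$ be a sound linear cut system. For infinitely many $n$ there is an elementary instance $\mathcal I$ with $n$ sites, whose number of customers, total demand and total fixed cost are at most $Cn$, such that*

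$$K_{\mathcal C}(\mathcal I,\tau)>2^{(1-\varepsilon)n}\qquad\text{for all integers }\tau\ge(1-\eta)\,v(\mathcal I).$$

The following form of the PCP theorem is used (see [Feige 1998, section 2.1]). Consider 3-CNF formulas with $r$ variables, each occurring in five clauses. For some constant $\beta>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $10\beta r$ clauses. The variables will be replaced by overlapping parities. Substituting parities is a familiar device in proof complexity (see e.g. [Bonacina and Talebanfard 2017]).

Let $\alpha=\varepsilon/4$. Choose an even $B\ge4/\varepsilon$ with $\binom B{B/2}\ge2^{(1-\varepsilon/2)B}$. Divide $n=NB$ sites into $N=\lceil2/\alpha\rceil r$ groups of size $B$. Let $Y^*$ consist of the vectors that open exactly half of each group. Consider maps $X:\{0,1\}^n\to\mathbb F_2^r$ of the form

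$$X_i(y)=\sum_{l=1}^t\varphi_{il}(y),\tag{4}$$

where each $\varphi_{il}$ depends on one group only.

For vectors $y^0,y^1$, let $\Gamma$ be the set of groups on which they differ. For $T\subseteq\Gamma$, the *mixture* $y^T$ agrees with $y^1$ on the groups in $T$ and with $y^0$ elsewhere. By (4) there is a matrix $\Delta\in\mathbb F_2^{r\times\Gamma}$ with $X(y^T)=X(y^0)+\Delta\mathbf 1_T$.

**Lemma 6.1:** *There is a constant $t=t(\varepsilon)$ such that, for large $r$, some map (4) satisfies $\operatorname{rank}\Delta\ge(1-\beta)r$ for all pairs $y^0,y^1$ with $|\Gamma|\ge\alpha N$.*

*Proof:* Choose the group and the truth table of each $\varphi_{il}$ independently and uniformly, and fix a pair. The rows of $\Delta$ are independent. Each is a sum of $t$ independent vectors, which equal any given unit vector of $\mathbb F_2^\Gamma$ with probability $1/(2N)$ and vanish otherwise.

Let $V\subseteq\mathbb F_2^\Gamma$ be a subspace of dimension at most $r\le|\Gamma|/2$. Expanding its indicator function in characters gives

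$$\Pr(\text{row}\in V)=\mathbb E_{w\in V^\perp}\,(1-|w|/N)^t ,$$

where $|w|$ is the Hamming weight. A uniform $w\in V^\perp$ has at least $\alpha N/2$ independent uniform coordinates. By Hoeffding's inequality, $|w|\ge\alpha N/8$ except with probability at most $e^{-\alpha N/16}$. For $N\ge2t$ it follows that $\Pr(\text{row}\in V)\le\theta:=2e^{-\alpha t/8}$. Take $t$ so large that $\theta<1$.

If the rank is less than $(1-\beta)r$, more than $\beta r$ rows lie in the span of their predecessors. This has probability at most $2^r\theta^{\beta r}$. There are at most $4^n$ pairs, and $n/r$ is a constant independent of $t$. Hence $4^n2^r\theta^{\beta r}<1$ for a sufficiently large constant $t$. □

*Proof of theorem 6.1:* Suppose the lower bound fails for all large $n$. Certificates are constructed which exist for all large formulas of the second kind and for no satisfiable formula. This implies NP = coNP.

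(i) *The instance.* Given a formula and a map (4), let $p_e(y)\in\{0,1\}$ indicate that $X(y)$ violates clause $e$. This function depends on the union $J_e$ of at most $3t$ groups, so its degree and coefficients are bounded. Apply lemma 3.1 to each $p_e$ with $J'=J_e$. Unite the customers, add the fixed costs and the constants $\kappa$, and set all capacities to the total demand. The resulting elementary instance satisfies

$$z(y)\ge\kappa+\sum_ep_e(y)\quad\forall y\in P,\qquad\text{with equality on }Y^*.\tag{5}$$

Its number of customers, total demand, total fixed cost and optimal value are at most $Cr$ for some $C=C(\varepsilon)$. Put $\eta=\beta/C$.

(ii) *The certificate.* It consists of $X$, vectors $y^0,y^1\in Y^*$, and $\tau,S,\pi$. The verifier checks that $\operatorname{rank}\Delta\ge(1-\beta)r$, that $\tau>\kappa+5\beta r$, and that $\pi$ certifies $S=\{y:a\cdot y\ge a_0\}$ at level $\tau$. It also checks that all mixtures lie in $S$, by minimizing $a\cdot y^T$ group by group.

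(iii) *For a satisfiable formula no certificate is accepted.* Otherwise $\Delta$ has at least $(1-\beta)r$ independent rows. Choose $T$ so that $X(y^T)$ agrees with a satisfying assignment in these coordinates. Then at most $5\beta r$ clauses are violated. Since $y^T\in S\cap Y^*$, (5) gives $z(y^T)<\tau$, contradicting soundness.

(iv) *If every assignment violates at least $10\beta r$ clauses, some certificate is accepted.* Take $X$ from lemma 6.1. By assumption there is an integer

$$\tau\ge(1-\eta)v(\mathcal I)\ge v(\mathcal I)-\beta r\ge\kappa+9\beta r$$

with $K_{\mathcal C}(\mathcal I,\tau)\le2^{(1-\varepsilon)n}$. As $|Y^*|\ge2^{(1-\varepsilon/2)n}$, some certified set $S=\{y:a\cdot y\ge a_0\}$ contains at least $2^{\varepsilon n/2}$ points of $Y^*$.

Let $y^0$ maximize $a\cdot y$ over $Y^*$. Fewer than $2^N2^{\alpha n}\le2^{\varepsilon n/2}$ vectors differ from $y^0$ on fewer than $\alpha N$ groups. Hence some $y^1\in S\cap Y^*$ has $|\Gamma|\ge\alpha N$, and the rank condition holds. Since $Y^*$ is a product over the groups, $y^0$ is optimal within each group. Thus $a\cdot y^T\ge a\cdot y^1\ge a_0$ for all mixtures. □

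To summarize, certifiable cuts can be very effective on particular instances, but under the stated assumptions they cannot lower the base 2 of complete enumeration in the worst case. The theorems do not cover three possibilities. The first is cuts without short certificates. These may arise from solving integer subproblems, as in [Rahmaniani et al. 2020], or from combining the subproblem with superpolynomially many earlier cuts. The second is rules that discard some optimal solutions while keeping others, such as symmetry breaking. The third is master problems with $\Omega(n/\log n)$ continuous variables, for which corollary 4.1 gives only a polynomial bound. It remains open whether a number of continuous variables that is a fixed polynomial in $n$, independent of $m$, can lead to subexponentially many certifiable cuts.

## References

Alrabiah O, Goodman J, Mosheiff J, Ribeiro J (2024) Low-degree polynomials are good extractors. arXiv:2405.10297

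Basu A, Chen T, Conforti M, Jiang H (2021) Helly systems and certificates in optimization. arXiv:2111.05225

Benders JF (1962) Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4:238–252

Bodur M, Dash S, Günlük O, Luedtke J (2017) Strengthened Benders cuts for stochastic integer programs with continuous recourse. INFORMS Journal on Computing 29:77–91

Bonacina I, Talebanfard N (2017) Strong ETH and resolution via games and the multiplicity of strategies. Algorithmica 79:29–41

Boppana RB, Håstad J, Zachos S (1987) Does co-NP have short interactive proofs? Information Processing Letters 25:127–132

Brandenberg R, Stursberg P (2019) Cut selection for Benders decomposition. arXiv:1906.05583

Dadush D, Tiwari S (2020) On the complexity of branching proofs. arXiv:2006.04124

Dey SS, Dubey Y, Molinaro M (2021) Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807

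Drucker A (2013) Nondeterministic direct product reductions and the success probability of SAT solvers. Proceedings of FOCS 2013, 736–745

Fang K, Byeon G, Yang H (2026) Integral-valid cuts for Benders decomposition via Hamming disjunctions. arXiv:2612.38359

Feige U (1998) A threshold of ln n for approximating set cover. Journal of the ACM 45:634–652

Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco

Gläser M, Pfetsch ME (2023) Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320

Hammer PL (1968) Plant location – a pseudo-Boolean approach. Israel Journal of Technology 6:330–332

Hooker JN, Ottosson G (2003) Logic-based Benders decomposition. Mathematical Programming 96:33–60

Hosseini M, Turner J (2021) Deepest cuts for Benders decomposition. arXiv:2110.08448

Jeroslow RG (1975) On defining sets of vertices of the hypercube by linear inequalities. Discrete Mathematics 11:119–124

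Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. Mathematical Programming 154:407–425

Karp RM, Papadimitriou CH (1982) On linear characterizations of combinatorial optimization problems. SIAM Journal on Computing 11:620–632

Kolliopoulos SG, Moysoglou Y (2013) Exponential lower bounds on the size of approximate formulations in the natural encoding for capacitated facility location. arXiv:1312.1819

Magnanti TL, Wong RT (1981) Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. Operations Research 29:464–484

Paturi R, Pudlák P (2010) On the complexity of circuit satisfiability. Proceedings of STOC 2010, 241–250

Rahmaniani R, Ahmed S, Crainic TG, Gendreau M, Rei W (2020) The Benders dual decomposition method. Operations Research 68:878–895

Sauer N (1972) On the density of families of sets. Journal of Combinatorial Theory A 13:145–147

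Shelah S (1972) A combinatorial problem; stability and order for models and theories in infinitary languages. Pacific Journal of Mathematics 41:247–261

Van Roy TJ (1986) A cross decomposition algorithm for capacitated facility location. Operations Research 34:145–163

Wentges P (1996) Accelerating Benders' decomposition for the capacitated facility location problem. Mathematical Methods of Operations Research 44:267–290
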